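# Green Routing Game: Universality of Equilibrium Costs under Nearly Identical Delay Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the green routing game of Sasahara, Dán, Amin, and Sandberg, logistic operators divide their freight between combustion trucks and electric trucks that share charging stations on parallel routes. The equilibrium costs are known to be unique when the operators have identical delay costs. This paper determines what remains without that assumption. The set of Nash equilibria is always connected, and it is contractible when the costs are semi-algebraic. Conversely, every nonempty compact connected semi-algebraic subset of $(0,\infty)^k$ is exactly the set of equilibrium cost vectors of $k$ operators in some semi-algebraic game with additional operators. This holds even if the additional operators pay arbitrarily little, all operators but one have the same deadline, and the delay costs agree outside an arbitrarily short interval of flows. For piecewise rational penalties, deciding whether some equilibrium keeps every operator's cost within a given bound is complete for the existential theory of the reals.

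## I. INTRODUCTION

Freight operators that replace internal combustion engine vehicles (ICEVs) with electric vehicles (EVs) save on pollution charges, but they delay one another at charging stations. Sasahara et al. [1] model this trade-off as an atomic splittable game on parallel routes in which on-time delivery is free of charge. They observe that the game can have many Nash equilibria (NE), and prove that all NE have the same costs if the operators' delayed delivery costs are identical. Since delivery contracts differ in practice, it is natural to ask how much of this conclusion survives in general.

Earlier literature mainly locates the boundary of uniqueness. With strictly increasing convex player-specific costs, the NE is unique on parallel links [2], on nearly parallel networks [3], and on polymatroids [4]. Other networks admit multiple NE [5], and the classes of common costs that force uniqueness on all networks are characterized in [6]. On general networks, it is NP-hard to decide whether some NE keeps every player's cost within a bound [7], and finding a NE with player-specific affine costs is PPAD-complete [8]. These results do not say which sets of equilibrium costs occur when uniqueness fails.

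This paper answers that question for the green routing game.

1. The NE always form a connected set (Theorem 1).
2. For semi-algebraic games, connectedness is the only nontrivial restriction on a set of positive cost vectors of $k$ designated players (Theorem 2). The realizing game has additional players and routes, whose number depends on the set. It violates the assumption of [1] only on an arbitrarily short interval of flows.
3. With piecewise rational penalties, the decision problem of [7] is $\exists\mathbb R$-complete on parallel routes (Theorem 3). The hardness is stronger and the network is simpler than in [7], but our costs are player-specific and have cost-free intervals.

The closest precedents for Theorem 2 concern finite games. Datta [9] realized real algebraic varieties as sets of completely mixed equilibria. Levy [10] and Vigeral and Viossat [11] realized every nonempty compact semi-algebraic set as a projection of the equilibria or of the equilibrium payoffs. We borrow their idea of adding players who perform arithmetic. Their constructions can produce disconnected sets, so Theorem 1 shows that they cannot be carried over. We instead parametrize the target set by the action of one player who pays nothing, and let the unique response of the others evaluate the parametrization.

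Sec. II recalls the game. Sec. III proves the connectedness and characterizes the equilibrium costs. Sec. IV treats equilibrium selection, Sec. V gives an example, and Sec. VI concludes.

### Notation

Let $u_+:=\max(u,0)$ and $u_-:=\max(-u,0)$. The Kronecker delta is $\delta_{pq}$, and $\Delta:=\{z\in\mathbb R^n_+:\sum_r z_r=1\}$. A set is *semi-algebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semi-algebraic if its graph is.

## II. GREEN ROUTING GAME

There are players $\mathcal I=\{1,\dots,N\}$ and routes $\mathcal R=\{1,\dots,R\}$. Player $i$ splits her demand $D^i$ into an ICEV flow $x^i_0\ge0$ and EV flows $x^i_r\ge0$, $r\in\mathcal R$. Let $\mathcal X$ be the set of flow profiles and $X_r:=\sum_i x^i_r$. Her cost is
$$J^i(x)=\alpha^ix^i_0+\sum_{r\in\mathcal R}x^i_r\,c^i_r(X_r),\qquad c^i_r=\bar c^{\,i}\circ T_r .$$
Here $\alpha^i\ge0$ is the marginal pollution cost. The *duration* $T_r:\mathbb R_+\to\mathbb R_+$ is strictly increasing. The *penalty* $\bar c^{\,i}$ vanishes up to a *deadline* $\tau^i$ and is strictly increasing afterwards. Both are convex and $C^2$. The following assumptions are taken from [1].

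**Assumption 1.** Each $c^i_r$ is convex and $C^2$. It vanishes on a *cost-free interval* $[0,\chi^i_r]$ and is strictly increasing on $[\chi^i_r,\infty)$.

**Assumption 2.** $c^1_r=\dots=c^N_r$ for every $r\in\mathcal R$.

Assumption 1 is in force throughout. It makes $J^i$ convex in $x^i$, so a NE exists [12]. The marginal costs are $\beta^i_0:=\alpha^i$ and $\beta^i_r:=c^i_r(X_r)+x^i_rc^{i\prime}_r(X_r)$. The action $x^i$ is a best response if and only if, for some $\lambda^i$,
$$\beta^i_r\ge\lambda^i\ \text{ for all } r\in\{0\}\cup\mathcal R,\ \text{ with equality if } x^i_r>0. \tag{1}$$

Let $\mathcal E$ be the set of NE of a game $\mathcal G$, and define
$$\mathcal C_k(\mathcal G):=\{(J^1(x),\dots,J^k(x)):x\in\mathcal E\}.$$
By [1, Theorem 1], $\mathcal C_N(\mathcal G)$ is a single point under Assumption 2. We call $\mathcal G$ semi-algebraic if every $c^i_r$ is. Small violations of Assumption 2 are measured as follows.

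**Definition 1.** For $\eta\in(0,1]$, the game is *$\eta$-close* if the durations are affine, $\tau^1=\dots=\tau^{N-1}$, and, for every $r$, we have $\chi^1_r>0$ and $c^1_r=\dots=c^N_r$ outside $[\chi^1_r,(1+\eta)\chi^1_r]$.

## III. EQUILIBRIUM ANALYSIS

### A. Connectedness of NE

**Theorem 1.** Under Assumption 1, $\mathcal E$ is nonempty, compact, and connected. If the game is semi-algebraic, then $\mathcal E$ is semi-algebraic and contractible.

We approximate the game by games with a unique NE, a standard way to prove connectedness in complementarity theory [13]. For $\sigma\ge0$ and $y\in\mathcal X$, let $\mathcal G(\sigma,y)$ have the costs $J^i(x)+\frac\sigma2\|x^i-y^i\|^2$. The next lemma adapts the comparison argument of [2], which also underlies [1].

**Lemma 1.** Let $x,\hat x\in\mathcal X$ and $\mathcal I'\subseteq\mathcal I$. Suppose that the players in $\mathcal I'$ play best responses in $\mathcal G(\sigma,y)$ at both profiles, and that $x^i=\hat x^i$ for $i\notin\mathcal I'$. If $\sigma>0$, or if $c^{i\prime}_r(X_r)>0$ for all $i\in\mathcal I'$ and $r\in\mathcal R$, then $x=\hat x$.

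*Proof.* Put $d:=\hat x-x$. For $i\in\mathcal I'$ and $r\in\mathcal R$, let $\beta(\cdot,\cdot)$ be the perturbed marginal cost as a function of own and aggregate flow. It is nondecreasing in both arguments, and $\beta(\cdot,X_r)$ is strictly increasing. Condition (1) gives three implications.

- If $d^i_r>0$ and $\hat X_r\ge X_r$, then $\hat\lambda^i=\beta(\hat x^i_r,\hat X_r)\ge\beta(\hat x^i_r,X_r)>\beta(x^i_r,X_r)\ge\lambda^i$.
- If $d^i_r<0$ and $\hat X_r\le X_r$, then $\lambda^i=\beta(x^i_r,X_r)>\beta(\hat x^i_r,X_r)\ge\beta(\hat x^i_r,\hat X_r)\ge\hat\lambda^i$.
- If $d^i_0>0$, then $\hat\lambda^i\ge\lambda^i$. If $d^i_0<0$, then $\hat\lambda^i\le\lambda^i$.

Suppose that $A:=\{r\in\mathcal R:\hat X_r>X_r\}$ is nonempty. Some $i\in\mathcal I'$ has $\sum_{r\in A}d^i_r>0$. Then $d^i$ has a positive entry in $A$ and a negative entry outside $A$. The former gives $\hat\lambda^i>\lambda^i$ and the latter gives $\hat\lambda^i\le\lambda^i$, a contradiction. The case $\hat X_r<X_r$ is excluded in the same way, so $\hat X=X$. Finally, a nonzero $d^i$ has entries of both signs, at least one of them on a route, which is again contradictory. $\square$

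*Proof of Theorem 1.* The set $\mathcal E$ is nonempty and closed. For $\sigma>0$, the game $\mathcal G(\sigma,y)$ has exactly one NE $\psi_\sigma(y)$, by [12] and Lemma 1. The map $\psi_\sigma:\mathcal X\to\mathcal X$ has a closed graph and is therefore continuous. It fixes every point of $\mathcal E$.

Let $U$ be an open neighborhood of $\mathcal E$. Then $\psi_\sigma(\mathcal X)\subseteq U$ for small $\sigma$, because every limit of points $\psi_\sigma(y_\sigma)$ with $\sigma\to0$ is a NE of $\mathcal G$. Thus $U$ contains a connected superset of $\mathcal E$, and $\mathcal E$ cannot be separated by two disjoint open sets.

If the game is semi-algebraic, so is $\mathcal E$, by the Tarski–Seidenberg theorem. A compact semi-algebraic set can be triangulated [14, Theorem 9.2.1], so it is a retract of some neighborhood $U$. Composing this retraction with $\psi_\sigma$ shows that $\mathcal E$ is a retract of the convex set $\mathcal X$. $\square$

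### B. Attainable Equilibrium Costs

The main result is a converse at the level of costs.

**Theorem 2.** Let $S\subseteq(0,\infty)^k$ and $\eta\in(0,1]$. Among games satisfying Assumption 1, with any numbers of players and routes, the following are equivalent.

- (a) $S=\mathcal C_k(\mathcal G)$ for some semi-algebraic game.
- (b) $S$ is nonempty, compact, connected, and semi-algebraic.
- (c) $S=\mathcal C_k(\mathcal G)$ for some semi-algebraic $\eta$-close game in which each player $i>k$ pays at most $\eta$ at every NE.

*Remark.* One exceptional deadline is necessary. Suppose that $\chi^i_r=\chi_r$ for all $i$. If some NE has $X_r>\chi_r$ for all $r$, it is the only NE by Lemma 1. Otherwise every NE has a route of zero marginal cost, and all costs vanish by (1).

We prepare four lemmas. The first two let us design the costs locally. The third parametrizes $S$, and the fourth provides the players who evaluate the parametrization.

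In our games, player $N$ is on time on the routes $1,\dots,n$, which we call *open*, and late on the others. For $M\ge1$, set
$$\gamma_r:=3Mr,\qquad \ell_r:=(7M^2)^{-r}.$$

**Lemma 2.** Let $1\le n\le R$, and let $\varepsilon>0$ and $\bar X_r$ satisfy $2\varepsilon\le\eta\ell_R\bar X_r$ for all $r$. For $i<N$, let $g^i_r:[-1,1]\to\mathbb R$ be convex, $C^2$, and semi-algebraic, with
$$g^i_r(0)=\gamma_r,\qquad 1/M\le g^{i\prime}_r\le M. \tag{2}$$
Then there are durations and penalties for which the game is semi-algebraic and $\eta$-close, Assumption 1 holds, and
$$c^i_r(\bar X_r+\varepsilon u)=\varepsilon g^i_r(u)\qquad(i<N,\ |u|\le1), \tag{3}$$
$$\chi^N_r>\bar X_r+\varepsilon\ \ (r\le n),\qquad \chi^N_r<\bar X_r-\varepsilon\ \ (r>n). \tag{4}$$

*Proof.* We first explain how to join two convex $C^2$ pieces across a gap, when the secant slope lies strictly between the left and right end slopes. We need a nonnegative second derivative with given end values, given positive integral, and given barycenter. The slope condition places this barycenter inside the gap. Take a piecewise linear function that has the required end values, is positive inside the gap, and has a very small integral. Then add a narrow tent function that corrects the integral and the barycenter.

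Place intervals $W_0=\{0\}$ and $W_r=[\theta_r-\ell_r,\theta_r+\ell_r]$ from left to right, with a gap of length $\ell_{r-1}/2$ before $W_r$. Put $\theta_*:=\theta_n+5\ell_n/4$. These intervals and $\theta_*$ lie in $[0,11/12]$, since $\sum_{r\ge1}(\ell_{r-1}/2+2\ell_r)\le11/12$. With $V:=4MR/\ell_R$, define:

- for $i<N$, $G^i(\theta)=0$ if $\theta\le0$, and $G^i(\theta_r+\ell_ru)=g^i_r(u)$ if $|u|\le1$;
- $G^N(\theta)=0$ if $\theta\le\theta_*$;
- for all $i$, $G^i(\theta)=V+13V(\theta-1)$ if $\theta\ge1$.

For $i<N$, the rise of $G^i$ across the gap before $W_r$ lies in $[M,3M]$. The secant slope thus lies in $[2M/\ell_{r-1},6M/\ell_{r-1}]$, while the left slope is at most $M/\ell_{r-1}$ and the right slope is at least $7M/\ell_{r-1}$. On the last gap, the secant slope is at least $V-(3R+1)M>M/\ell_R$ and at most $12V$. For $G^N$ it lies in $[V,12V]$. Hence every gap can be filled.

Let $\tau:=\max_r\bar X_r$ and
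$$T_r(X):=\tau+\varepsilon\theta_r+\ell_r(X-\bar X_r),\qquad \bar c^{\,i}(\tau+\varepsilon\theta):=\varepsilon G^i(\theta).$$
Then $T_r\ge0$, and (3) and (4) hold. Moreover, $\chi^1_r=\bar X_r-\varepsilon\theta_r/\ell_r\ge\bar X_r/2$. The functions $c^i_r$ differ only on $[\chi^1_r,\chi^1_r+\varepsilon/\ell_r]$, and $\varepsilon/\ell_r\le\eta\chi^1_r$. $\square$

**Lemma 3.** Consider a game with the costs of Lemma 2 and $\alpha^N,D^N>0$. Suppose that for every $z\in\Delta$ there is $x(z)\in\mathcal X$ such that $x^N_r=D^Nz_r$ for $r\le n$, $|X_r-\bar X_r|\le\varepsilon$ for all $r$, and every player $i<N$ plays a best response. Then $\mathcal E=\{x(z):z\in\Delta\}$.

*Proof.* By (4), player $N$ pays nothing at $x(z)$, so $x(z)\in\mathcal E$. Let $\mathcal E_0$ be the closed set of NE at which she uses only open routes. Lemma 1 with $\mathcal I'=\{1,\dots,N-1\}$ gives $\mathcal E_0=\{x(z):z\in\Delta\}$. Near any $x(z)$, her marginal cost is zero on open routes and positive on all other options. By (1), $\mathcal E_0$ is therefore open in $\mathcal E$. Theorem 1 yields $\mathcal E_0=\mathcal E$. $\square$

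Next we specify what the game will compute. Let $\mathcal F$ be the space of functions $F(u)=w_0u+w_1u_+^2+w_2u_-^2$, with the norm $\|F\|:=|w_0|+|w_1|+|w_2|$. A *circuit* consists of *signals* $s_1,\dots,s_m:\Delta\to[-1,1]$ satisfying
$$s_p(z)=\sum_{r\le n}L_{pr}z_r+\sum_{q\le m}F_{pq}(s_q(z)),\qquad L_{pr}\in\mathbb R,\ F_{pq}\in\mathcal F, \tag{5}$$
where the *gain matrix* $\Gamma:=[\|F_{pq}\|]$ has spectral radius below $1/200$. Thus feedback is allowed but must be weak. A map on $\Delta$ is *computable* if each coordinate is a constant multiple of a signal of some circuit.

**Lemma 4.** Every nonempty compact connected semi-algebraic set $S\subset\mathbb R^k$ equals $f(\Delta)$ for some $n\ge2$ and some computable $f$.

*Proof.* Two circuits can be placed side by side. A signal that depends only on earlier signals can be appended, since $\Gamma$ stays block triangular with a new diagonal block equal to zero. Hence the computable functions form a vector space that contains the affine functions and is closed under $f\mapsto f_\pm^2$. In particular, it is closed under products.

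*Step 1: nonsingular models.* A closed semi-algebraic set is a finite union of sets defined by weak polynomial inequalities [14, Theorem 2.7.2]. Replacing each inequality $Q\ge0$ by $Q=w^2$ with a new variable $w$, we see that $S$ is a finite union of projections of compact real algebraic sets.

We use Hironaka's resolution of singularities [15] in the following form. For every compact irreducible real algebraic set $Z$, there are a compact nonsingular real algebraic set $\tilde Z$ and a polynomial map $\tilde Z\to Z$ whose image contains all nonsingular points of $Z$. The singular points form an algebraic set of smaller dimension. By induction on the dimension, $S$ is a finite union of polynomial images of compact nonsingular real algebraic sets.

*Step 2: charts.* Near any of its points, such a set is defined by polynomial equations with linearly independent gradients. Introduce a variable for each monomial up to the largest degree that occurs, defined as a product of two earlier variables. The equations now have degree at most two, their gradients remain independent, and the map to $S$ is affine. After an affine change of coordinates, the point is the origin and the equations read $y=Q(v,y)$, where $Q$ is a vector of quadratic forms.

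The implicit function theorem gives $y=y(v)=O(\|v\|^2)$ near the origin. For small $\rho>0$ and $v\in[-1,1]^d$, the vector $\hat y(v):=y(\rho v)/\rho$ has entries in $[-1,1]$ and satisfies
$$\hat y=\rho\,Q(v,\hat y).$$
The corresponding point $\varphi(v)\in S$ is an affine function of $(v,\hat y(v))$. We call $\varphi$ a *chart*.

Let $v:\Delta\to[-1,1]^d$ be computable, and append its coordinates as signals. Then append, as one block, the coordinates of $\hat y\circ v$ and all averages of two, possibly equal, coordinates of $(v,\hat y\circ v)$. Every quadratic form is a linear combination of squares of these averages, so the block satisfies equations of the form (5). Its diagonal block in $\Gamma$ depends only on $Q$ and $\rho$, and is nilpotent at $\rho=0$. Thus, for small $\rho$, the map $\varphi\circ v$ is computable whenever $v$ is.

*Step 3: gluing.* By compactness, the images of finitely many charts cover $S$. Adding unused coordinates, we give them a common domain $[-1,1]^d$. Since $S$ is connected, we can list them with repetitions as $\varphi_1,\dots,\varphi_l$ so that consecutive images meet. Choose points of the cube with $\varphi_j(v_j^{\rm out})=\varphi_{j+1}(v_{j+1}^{\rm in})$, where $v_1^{\rm in}$ and $v_l^{\rm out}$ are arbitrary.

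The function $\operatorname{st}(u):=2u_+^2-4(u-\frac12)_+^2+2(u-1)_+^2$ is nondecreasing, and equals $0$ for $u\le0$ and $1$ for $u\ge1$. With $n:=d+2$, the map $z\mapsto(\operatorname{st}(nz_r))_{r\le d+1}$ sends $\Delta$ onto $[0,1]^{d+1}$. Rescaling gives a computable surjection $(\theta,v):\Delta\to[0,2l]\times[-1,1]^d$. Put $\xi_j:=\operatorname{st}(\theta-j+1)$ and
$$v_j:=(1-\xi_{2j-1})v_j^{\rm in}+(\xi_{2j-1}-\xi_{2j})v+\xi_{2j}v_j^{\rm out},$$
$$f:=\varphi_1(v_1)+\sum_{j\ge2}\big(\varphi_j(v_j)-\varphi_j(v_j^{\rm in})\big).$$
Each $v_j$ is a convex combination of points of the cube, so $f$ is well defined and computable. For $\theta\in[2j-2,2j]$, the sum telescopes to $f=\varphi_j(v_j)\in S$. For $\theta=2j-1$, we have $v_j=v$. Hence $f(\Delta)=S$. $\square$

We now describe the players $i<N$, omitting the superscript. Their flows are functions of $u\in[-1,1]^R$, which will encode the aggregate flows as $X_r=\bar X_r+\varepsilon u_r$. By (3), the marginal cost on route $r$ is then
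$$\varepsilon g_r(u_r)+x_rg_r'(u_r). \tag{6}$$
Each player has a *home route* $t$ and one of three types, where $a>0$ is rational and $\kappa>0$.

| Type | Transfer $\mu(u)$ | Target $\lambda(u)$ | $\alpha$ | $B$ |
|---|---|---|---|---|
| relay | $au$, $\ a(u\pm u_+^2/8)$, or $a(u\pm u_-^2/8)$ | $2+\mu(u)/a$ | $4$ | $2$ |
| meter | $\nu(u):=u-u^2/800$ | $1$ | $1$ | $400$ |
| counterweight | $-\nu(-u)$ | $\kappa$ | $\kappa$ | $2$ |

A relay moves flow from her home route to the other routes according to a probability vector $(P_r)_{r\ne t}$, whose entries are at least $1/(4R)$. A meter moves flow to ICEVs, which turns a signal into a cost. A counterweight offsets a meter, so that the total EV flow stays constant.

Let $\hat\mu$ be the polynomial piece of $\mu$ of highest degree, and put $A:=\hat\mu(B)+\varepsilon B$ and $h(u):=A-\mu(u)-\varepsilon u$. On the home route, set $x_t:=h(u_t)$ and let $g_t$ solve
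$$\varepsilon g_t+hg_t'=\lambda,\qquad g_t(0)=\gamma_t. \tag{7}$$
For $r\ne t$, let $g_r$ be affine with $g_r(0)=\gamma_r$. Its slope $g_r'$ is $1/(aP_r)$ for a relay and $\alpha$ otherwise. Set
$$x_r:=\big(\lambda(u_t)-\varepsilon\gamma_r\big)/g_r'-\varepsilon u_r .$$
By construction, (6) equals $\lambda(u_t)$ on every route.

**Lemma 5.** Fix $M$. The following hold for all sufficiently small rational $\varepsilon>0$.

- (i) $g_t$ is convex, $C^2$, and semi-algebraic. As $\varepsilon\to0$, $g_t'$ converges uniformly to a positive continuous function that does not depend on $M$. The flows $x_r$, $r\in\mathcal R$, are uniformly bounded and bounded away from zero.
- (ii) Up to terms independent of $u$, the quantity $x_r+\varepsilon u_r$ equals $-\mu(u_t)$ for $r=t$. For $r\ne t$, it equals $P_r\mu(u_t)$ for a relay and $0$ otherwise.
- (iii) For a suitable demand $D$, a meter with $x_0:=D-\sum_{r\in\mathcal R}x_r$ has cost $\nu(u_t)+e(u)$. Here $e$ is a linear combination of the $u_r$ and $u_r^2$ with coefficients $O(\varepsilon)$.

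*Proof.* On $[-1,1]$, the functions $\mu$ and $\lambda$ are $C^1$, with $\mu'>0$, $\lambda>0$, and $\lambda'\ge0$. Also $h\to\hat\mu(B)-\mu>0$ as $\varepsilon\to0$. Continuous dependence in (7) gives $g_t'\to\lambda/(\hat\mu(B)-\mu)$ uniformly. Differentiating (7) gives $g_t''=(\lambda'+\mu'g_t')/h\ge0$. The bounds on the flows and claim (ii) follow from the definitions.

Equation (7), without its initial condition, has an affine solution: $\varepsilon g=2+(A-\varepsilon u)/a$ for a relay, and $\varepsilon g=\alpha$ otherwise. Thus $g_t$ is an affine function plus a multiple of $\exp(-\varepsilon\int_0^u dv/h(v))$. On each of $[-1,0]$ and $[0,1]$, $h$ is a polynomial of degree one or two with rational coefficients. If it is quadratic, then $B$ is a simple root. Hence all its roots are simple and rational. By partial fractions, the exponential is a product of rational powers of affine functions on each half interval, so it is semi-algebraic.

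For (iii), direct substitution verifies the following. If $\lambda=1$ and $h(u)=\omega(B-u)^2+\varepsilon(B-u)$ with $\omega>0$ and $B>1$, then the solution of (7) satisfies
$$1-\varepsilon g_t=\frac{K\omega(B-u)}{\omega(B-u)+\varepsilon},\qquad h\cdot(1-\varepsilon g_t)=K\omega(B-u)^2, \tag{8}$$
where $K:=(1-\varepsilon\gamma_t)(1+\varepsilon/(\omega B))$. A meter has $\omega=1/800$ and $\omega(B-u)^2=200-\nu(u)$. Her cost is
$$D-\sum_{r\in\mathcal R}x_r\big(1-\varepsilon g_r(u_r)\big)=D-K\big(200-\nu(u_t)\big)-\sum_{r\ne t}(1-\varepsilon\gamma_r-\varepsilon u_r)^2 .$$
Choose $D$ to cancel the constant term, and note that $K=1+O(\varepsilon)$. $\square$

*Proof of Theorem 2.* Clearly (c) implies (a). Theorem 1 and the Tarski–Seidenberg theorem show that (a) implies (b). Assume (b).

*Step 1: routes.* Take $f$ from Lemma 4 and $\Lambda\ge2\max_{y\in S}\|y\|$. Take a circuit whose signals include $f_i/\Lambda$ for $i\le k$ and $z_r-1/n$ for $r\le n$. Reserve $k$ further *output* signals $o_1,\dots,o_k$, and let $m$ be the total number of signals. There are $n$ open routes and two routes $p^+,p^-$ for each signal, so $R=n+2m$. Put
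$$u_r:=z_r-1/n\quad(r\le n),\qquad u_{p^\pm}:=\pm s_p(z).$$
Then $\sum_ru_r=0$, and every $u_r$ is a signal up to sign.

The players are as follows, so that $N=2k+8m+n+1$.

- If $s_p=o_i$, then player $i$ is a meter with home $p^+$, and a counterweight has home $p^-$.
- Each route $p^\pm$ is the home of four relays, and each open route is the home of one relay.
- Player $N$ has $\alpha^N=1$.

With $e_i$ from Lemma 5(iii), the outputs are required to satisfy
$$o_i=f_i/\Lambda+o_i^2/800-e_i(u). \tag{9}$$
These equations have the form (5) with $L_{pr}=0$. For small $\varepsilon$ and each $z$, their right-hand side maps $[-1,1]^k$ into itself. A solution exists by Brouwer's theorem, and we fix one.

*Step 2: constants.* Let $\Gamma^0$ be the gain matrix with the terms $e_i$ omitted. The outputs add the diagonal block $I/400$, so its spectral radius is below $1/200$. Hence some positive rational vector $(a_p)$ satisfies $\sum_pa_p\Gamma^0_{pq}<a_q/200$ for all $q$. Scale it up so that
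$$6\sum_pa_p\Gamma^0_{pq}+3<a_q/32\quad\text{for all }q. \tag{10}$$
Choose a rational $b>0$ with $6a_p|L_{pr}|/b\le1/(8m)$ for all $p,r$, and put $\kappa:=\eta/(4R\Lambda)$. Every relay will have $a\in\{a_1,\dots,a_m,b\}$.

Next choose $M$ so that $[2/M,M/2]$ contains all possible slopes on non-home routes and all values of the limits in Lemma 5(i). Finally, take $\varepsilon$ rational and sufficiently small. Then (2) holds.

*Step 3: relays.* Let $\nu_p:=\nu$ if $s_p$ is an output and $\nu_p:=0$ otherwise. Define
$$H_{pq}(u):=6a_pF_{pq}(u)+\delta_{pq}\big(N\varepsilon u+\nu_p(u)\big).$$
Since $\|\nu\|<2$ and $\Gamma\to\Gamma^0$ as $\varepsilon\to0$, (10) gives $\sum_p\|H_{pq}\|\le a_q/32$.

The four relays at $q^+$ have the transfers $a_q(u\pm u_+^2/8)$ and $a_q(u\pm u_-^2/8)$, denoted by $\mu_{q1},\dots,\mu_{q4}$. Their sum is $4a_qu$. Any $H\in\mathcal F$ can be written as $\sum_jw_j\mu_{qj}$ with $\sum_j|w_j|\le8\|H\|/a_q$. Therefore
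$$H_{pq}=\sum_jw_{pqj}\,\mu_{qj},\qquad \sum_p|w_{pqj}|\le1/4 .$$
The $j$th relay at $q^+$ uses
$$P_{q^-}=\tfrac12-w_{qqj},\qquad P_{p^\pm}=\pi+(w_{pqj})_\pm\ \ (p\ne q),\qquad P_r=\pi\ \ (r\le n).$$
Here $\pi$ makes the entries sum to one, so $(R-2)\pi\ge1/4$. The $j$th relay at $q^-$ has the transfer $-\mu_{qj}(-u)$ and the same vector with the labels $+$ and $-$ exchanged. The combined transfer of these two relays to route $p^\pm$ is
$$\pm\big(w_{pqj}-\tfrac32\delta_{pq}\big)\mu_{qj}(s_q),$$
and their combined transfer to each open route is zero.

The relay at the open route $r$ has the transfer $bu$. She uses $P_{r'}=1/(2n-2)$ on the other open routes and $P_{p^\pm}=1/(4m)\pm6a_pL_{pr}/b$. All entries of all these vectors are at least $1/(4R)$.

*Step 4: aggregate flows.* Let $D^N:=b+b/(2n-2)+N\varepsilon$, and let player $N$ send $D^Nz_r$ on each open route $r$. We add up the flows using Lemma 5(ii), ignoring terms independent of $z$. Since $\sum_{r\le n}u_r=0$, the total on an open route is
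$$\Big(D^N-(N-1)\varepsilon-b-\frac b{2n-2}\Big)u_r=\varepsilon u_r .$$
By (5), the total on $p^\pm$ is
$$\pm\Big[\sum_qH_{pq}(s_q)-6a_ps_p+6a_p\sum_{r\le n}L_{pr}z_r-\nu_p(s_p)-(N-1)\varepsilon s_p\Big]=\pm\varepsilon s_p .$$
Hence $X_r=\bar X_r+\varepsilon u_r$ for constants $\bar X_r$, as intended. By Lemma 5(i), these constants stay bounded away from zero as $\varepsilon\to0$. So Lemma 2 applies and supplies the durations and penalties.

*Step 5: best responses and costs.* A relay's total EV flow is independent of $z$, by Lemma 5(ii) and $\sum_ru_r=0$. Take it as her demand. Her marginal cost is $\lambda(u_t)<4=\alpha$ on every route, so (1) holds. Her cost is $O(\varepsilon)$, and hence at most $\eta/\Lambda$.

A counterweight sends at most $4$ on each route. Give her the demand $4R$ and let her send the rest by ICEVs. All her marginal costs equal $\kappa$, so (1) holds. She pays at most the cost of using only ICEVs, which is $4R\kappa=\eta/\Lambda$.

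Meter $i$ has the demand from Lemma 5(iii). By (9), her cost is $\nu(o_i)+e_i(u)=f_i(z)/\Lambda$. Her ICEV flow equals this cost minus her delayed delivery cost, which is $O(\varepsilon)$. It is positive because $S$ is a compact subset of $(0,\infty)^k$. Thus her action is feasible and satisfies (1).

By Lemma 3, these profiles are all the NE. Multiplying every penalty and every $\alpha^i$ by $\Lambda$ preserves the NE and $\eta$-closeness, and gives (c). $\square$

## IV. EQUILIBRIUM SELECTION

This section asks whether a regulator can efficiently find a NE that is acceptable to every operator. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP, and it captures analogous questions for finite games [16]. Below, all input data are rational, the durations are affine, and the penalties are piecewise rational functions listed by their breakpoints and coefficients.

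**Theorem 3.** Given such a game satisfying Assumption 1 and a number $C$, it is $\exists\mathbb R$-complete to decide whether some NE has $J^i\le C$ for all $i$. For every fixed rational $\eta\in(0,1]$, this remains true for $\eta$-close games with $\alpha^1=\dots=\alpha^N=1$.

The proof needs no relays, because the cost bounds can impose the constraints. For $R\ge2$, let $\phi(u):=(3-u)^2$ and
$$\mathcal U:=\Big\{u\in[-1,1]^R:\ \sum_r\big(16-\phi(u_r)\big)=12\Big\}.$$

**Lemma 6.** For $i\le k$, let $f_i(u)=f_{i0}+\sum_r(p_{ir}u_r+q_{ir}u_r^2)$ have rational coefficients of absolute value at most $1/(100kR)$. One can construct in polynomial time an $\eta$-close game with $R$ routes, $k+2$ players, and all $\alpha^i=1$, whose NE correspond bijectively to the points $u\in\mathcal U$. At the NE for $u$, player $i\le k$ pays $20R+f_i(u)$, and the other two players pay at most $20R$.

*Proof.* Take $n=R$, $M=40$, and $\varepsilon=\eta2^{-c(k+R)}$ for a large absolute integer constant $c$. On every route $r$, each player $i\le k+1$ has the flow
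$$h_i(u)=\omega_i(B_i-u)^2+\varepsilon(B_i-u)$$
and the function $g$ given by (8) with $t=r$. We suppress the index $r$ in these parameters. For $i\le k$, set
$$B_i:=\frac{6+p_{ir}}{2(1-q_{ir})},\qquad \omega_i:=\frac{1-q_{ir}}{1-\varepsilon\gamma_r}-\frac\varepsilon{B_i}.$$
Then $K\omega_i=1-q_{ir}$, so
$$h_i\cdot(1-\varepsilon g)=\phi(u)-p_{ir}u-q_{ir}u^2+\text{const}. \tag{11}$$
Determine $\omega_{k+1}$ and $B_{k+1}$ from
$$\sum_{i\le k+1}\omega_i=k+1,\qquad \sum_{i\le k+1}2\omega_iB_i=6(k+1)-(k+2)\varepsilon .$$
These equations say that $\sum_ih_i(u)-\varepsilon u=(k+1)\phi(u)+\text{const}$.

Each $\omega_i$ is within $1/100+O(kR\varepsilon)$ of $1$, and each $2\omega_iB_i$ is within the same distance of $6$. Thus $3\le h_i\le20$ and $\frac12\le1-\varepsilon g\le2$ on $[-1,1]$. Consequently $g'=(1-\varepsilon g)/h_i$ satisfies (2), and $g''=2\omega_i(B_i-u)g'/h_i>0$.

Apply Lemma 2 with $\bar X_r:=\varepsilon+\sum_ih_i(-1)$. The aggregate flow equals $\bar X_r+\varepsilon u_r$ exactly when player $N$ sends $(k+1)(16-\phi(u_r))$. This quantity increases from $0$ to $12(k+1)$ on $[-1,1]$. With $D^N:=12(k+1)$, her all-EV actions therefore correspond bijectively to $\mathcal U$.

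Give player $k+1$ the demand $20R$. For $i\le k$, the cost is $D^i-\sum_rh_i\cdot(1-\varepsilon g)$. Since $\sum_r\phi(u_r)$ is constant on $\mathcal U$, (11) lets us choose $D^i$ so that this cost is $20R+f_i(u)$. As $|f_i|\le1$ and the delayed delivery costs are below $1$, all ICEV flows are nonnegative. All marginal costs of the players $i\le k+1$ equal $1$, so Lemma 3 applies. Player $k+1$ pays at most $20R$, and player $N$ pays nothing.

All numbers above and in Lemma 2 are rational with polynomial bit length. The strict slope inequalities in Lemma 2 therefore have slack at least $2^{-\mathrm{poly}}$, so the gaps can be filled with data of polynomial bit length as well. $\square$

*Proof of Theorem 3.* Feasibility, condition (1), and the cost bounds form an existential formula of polynomial size. This proves membership.

For hardness, we use the following $\exists\mathbb R$-complete problem [17]: decide whether a system of equations of the forms $y=1$, $y+y'=y''$, and $yy'=1$ has a solution with all variables in $[\frac12,2]$. Replace each equation $yy'=1$ by $2w=y+y'$ and $4w^2-y^2-y'^2=2$, with a new variable $w\in[\frac12,2]$. Call the variables $y_1,\dots,y_{R-1}$ and substitute $y_r=2R(1+u_r)$.

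Writing each equation as two inequalities and rescaling, we turn the system and the range constraints into inequalities $f_i(u)\le0$, with $f_i$ as in Lemma 6. If $y_r\in[\frac12,2]$, then $0\le16-\phi(u_r)\le8/R$. Hence every solution extends to a point of $\mathcal U$ by a choice of $u_R$. The system is thus solvable if and only if the game of Lemma 6 has a NE with all costs at most $20R$. $\square$

The NE of least social cost $\sum_iJ^i$, examined numerically in [1, Sec. V-D], is hard to find even with very simple penalties.

**Proposition 1.** Fix a rational $\delta>0$. For two players with linear durations and the penalties $(t-1)_+^3$ and $(t-1-\delta)_+^3$, it is NP-hard to decide whether some NE has social cost zero.

*Proof.* We reduce from PARTITION [18]. Given positive integers $w_r$ with sum $2W$, let $T_r(X)=X/w_r$, $(D^1,D^2)=(W,(1+\delta)W)$, and $\alpha^1=\alpha^2=1$. Write $w(U):=\sum_{r\in U}w_r$. If $w(U)=W$, let player 1 send $w_r$ on each $r\in U$ and player 2 send $(1+\delta)w_r$ on each other route. This profile has cost zero and is therefore a NE.

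Conversely, let $U$ be the set of routes used by player 1 in a profile of cost zero. Then $w(U)\ge W$ and $(2+\delta)W\le w(U)+(1+\delta)(2W-w(U))$. Hence $w(U)=W$. $\square$

## V. EXAMPLE

Four players and two routes suffice to show that contractibility does not pass from $\mathcal E$ to $\mathcal C_k(\mathcal G)$. Apply Lemma 6 with $k=R=2$ and
$$f_1=(u_1+u_2)/400,\qquad f_2=(u_1^2-u_2^2)/400 .$$
The NE correspond to the arc of the circle $(3-u_1)^2+(3-u_2)^2=20$ from $(-1,1)$ to $(1,-1)$. Write $(J^1,J^2)=(40+\xi/400,\ 40+\zeta/400)$. Since $(6-\xi)^2+(u_1-u_2)^2=40$ and $\zeta=\xi(u_1-u_2)$, the set $\mathcal C_2(\mathcal G)$ is described by
$$\zeta^2=\xi^2\big(40-(6-\xi)^2\big),\qquad 6-\sqrt{40}\le\xi\le0 .$$
This is a simple closed curve. As the player with the later deadline moves her fleet from one route to the other, the costs of players 1 and 2 travel once around it.

## VI. CONCLUSION

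Without identical delayed delivery costs, the uniqueness theorem of [1] weakens to connectedness. For semi-algebraic games with additional players allowed, nothing more can be said about a set of positive equilibrium cost vectors of designated players. This is so even when the delay costs differ only on an arbitrarily short interval. With piecewise rational penalties, selecting a NE that meets a cost bound is $\exists\mathbb R$-complete.

Theorems 2 and 3 use penalties tailored to each player within that short interval. It remains open which cost sets occur when all penalties are shifts of one function, and how many additional players Theorem 2 requires.

## REFERENCES

[1] H. Sasahara, G. Dán, S. Amin, and H. Sandberg, "Green routing game: Strategic logistical planning using mixed fleets of ICEVs and EVs," arXiv:2204.00209, 2022.

[2] A. Orda, R. Rom, and N. Shimkin, "Competitive routing in multiuser communication networks," *IEEE/ACM Trans. Networking*, vol. 1, no. 5, 1993.

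[3] O. Richman and N. Shimkin, "Topological uniqueness of the Nash equilibrium for selfish routing with atomic users," *Math. Oper. Res.*, vol. 32, no. 1, 2007.

[4] T. Harks, "Uniqueness, proximity, and scaling in atomic splittable polymatroid congestion games," arXiv:2611.25757, 2026.

[5] U. Bhaskar, L. Fleischer, D. Hoy, and C.-C. Huang, "Equilibria of atomic flow games are not unique," in *Proc. SODA*, 2009.

[6] T. Harks, "Monotonicity, uniqueness and Frank–Wolfe dynamics in atomic splittable congestion games," arXiv:2607.17684, 2026.

[7] U. Bhaskar and P. R. Lolakapuri, "Equilibrium computation in atomic splittable routing games," in *Proc. ESA*, 2018; arXiv:1804.10044.

[8] M. Klimm and P. Warode, "Complexity and parametric computation of equilibria in atomic splittable congestion games via weighted block Laplacians," in *Proc. SODA*, 2020; arXiv:1811.08354.

[9] R. S. Datta, "Universality of Nash equilibria," *Math. Oper. Res.*, vol. 28, no. 3, 2003.

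[10] Y. J. Levy, "Projections and functions of Nash equilibria," *Int. J. Game Theory*, vol. 45, 2016.

[11] G. Vigeral and Y. Viossat, "Semi-algebraic sets and equilibria of binary games," *Oper. Res. Lett.*, vol. 44, 2016; arXiv:1601.01895.

[12] J. B. Rosen, "Existence and uniqueness of equilibrium points for concave N-person games," *Econometrica*, vol. 33, no. 3, 1965.

[13] M. S. Gowda and R. Sznajder, "Weak univalence and connectedness of inverse images of continuous functions," *Math. Oper. Res.*, vol. 24, no. 1, 1999.

[14] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[15] H. Hironaka, "Resolution of singularities of an algebraic variety over a field of characteristic zero: I, II," *Ann. of Math.*, vol. 79, 1964.

[16] M. Schaefer and D. Štefankovič, "Fixed points, Nash equilibria, and the existential theory of the reals," *Theory Comput. Syst.*, vol. 60, 2017.

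[17] M. Abrahamsen, A. Adamaszek, and T. Miltzow, "The art gallery problem is $\exists\mathbb R$-complete," *J. ACM*, vol. 69, no. 1, 2022.

[18] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
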